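\documentclass[aps,prl,onecolumn]{revtex4}

\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Hidden solutions and the satisfiability threshold:
A rigorous approach for clauses of length at least ten}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Barthel \textit{et al.}\ conjectured that, for a range of their 3-SAT
generators, the hidden solution takes over exactly at the SAT/UNSAT
threshold of uniformly random formulae. We prove this coincidence of
thresholds for the extension of their generators to every clause length
$k\ge10$. Solutions far from the hidden assignment and its negation
exist below the threshold and disappear above it, and the expected
backbone (up to a global flip) jumps from zero to at least 99\%. For
the parity generator, the number of distant solutions has
asymptotically the same generating function as the number of solutions
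of a uniform formula, at all densities, although Gaussian elimination
tells the two ensembles apart. For large $k$ and parity weight at least
$10/k$, the magnetization of a typical solution jumps at the same
point. For $3\le k\le9$ we obtain only one half of the statement: no
backbone appears below the threshold.
\end{abstract}

\maketitle

Many computational tasks call for random problems whose answer is known
in advance. An incomplete solver can be tested only on instances that
have a solution, and a secret can be stored in a system of constraints
only if it satisfies them. The usual construction is to choose the
answer first and then draw constraints compatible with it. One hopes
that the rest of the energy landscape remains that of an unbiased
random problem.

Barthel, Hartmann, Leone, Ricci-Tersenghi, Weigt and Zecchina
\cite{BHLRWZ} turned this hope into a prediction. They proposed 3-SAT
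generators with no average field towards the hidden assignment, and
argued that these leave the glassy states unchanged. In the range where
they found a discontinuous backbone, they conjectured that the
ferromagnetic transition lies exactly at the satisfiability threshold
of random 3-SAT. In this Letter we prove that prediction for longer
clauses.

The main idea is to measure how strongly the frozen variables of the
distant solutions are aligned with the hidden assignment. This
alignment equals the response of the system to one extra 2-clause. The
response, in turn, is controlled by the alignment in a slightly
modified formula. The resulting inequality is a contraction and forces
the alignment to vanish. No description of the glassy phase is needed.

We write assignments as spins $\sigma\in\{\pm1\}^N$. The literal
$(i,s)$ is true if $\sigma_i=s$, and a clause is the OR of its
literals. The \emph{uniform} formula has a Poisson number of clauses,
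with mean $\alpha N$, each made of $k\ge3$ independent uniform
literals. ``Whp'' means with probability tending to one as
$N\to\infty$ at fixed $k$. There is a threshold $\alpha_c=\alpha_c(k)$
below which the uniform formula is satisfiable whp \cite{Ca}. For each
$\alpha>\alpha_c$ there is $\epsilon>0$ such that whp every assignment
violates at least $\epsilon N$ clauses (Theorem~1.1 of \cite{Pa}). The
minimal number of violated clauses, divided by $N$, converges to a
constant $e(\alpha)$ \cite{BGT}. The value of $\alpha_c$ is now known
\cite{DSS,AV}, but we need only
\begin{equation}
\alpha_c(3)\ge2.68,\qquad \alpha_c(10)\ge704.94,\qquad
\alpha_c(k)=2^k\ln2-\tfrac12(1+\ln2)+o_k(1),
\label{known}
\end{equation}
from \cite{AP} and \cite{CP,DSS}, and the first-moment bound
$\alpha_c\le2^k\ln2$.

Less is known once a solution is hidden. First moments \cite{AJM,JMS}
give upper bounds on the density at which other solutions vanish.
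Quiet planting \cite{ACO,KZ,KMZ,CKM} transfers properties between the
two ensembles, but only while they are statistically close. That the
glassy phase stays the same beyond this point has been argued by the
cavity method \cite{KZ}. The closest rigorous result is due to Vorobyev
\cite{Vo}, following \cite{LM}: the threshold is unchanged if the signs
in each clause are independent given a random bias of mean $1/2$. His
upper bound uses a convexity which fails for the generators below.

We choose the hidden assignment $x\in\{\pm1\}^N$ uniformly. A
\emph{generator} is a function $p\ge0$ of mean one on $\{\pm1\}^k$. We
draw a Poisson number of clauses, with mean $\alpha N$, giving the
clause $(i_1,s_1)\vee\dots\vee(i_k,s_k)$ the probability
\begin{equation}
(2N)^{-k}\,p(s_1x_{i_1},\dots,s_kx_{i_k}).
\label{law}
\end{equation}
Thus $p=1$ gives the uniform formula, and $x$ is a solution if
$p(-1,\dots,-1)=0$. A generator has \emph{zero field} if on average
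$k/2$ literals of a clause are true under $x$. Our main objects are the
zero-field generators
\begin{equation}
p^{\delta}(\xi)=(1-\delta)\Big[1-\prod_{l}(-\xi_l)\Big]
+\frac{\delta\,2^k}{2^k-2}
\Big[1-\prod_l\frac{1+\xi_l}2-\prod_l\frac{1-\xi_l}2\Big],
\qquad 0\le\delta\le1 .
\label{gen}
\end{equation}
With probability $1-\delta$ (the parity weight), a clause is uniform
among those with an odd number of true literals. Otherwise it is
uniform among those with both a true and a false literal. For $k=3$
this is exactly the family of \cite{BHLRWZ}, with $\delta=1-4p_0$:
$\delta=0$ is their model~1/4 and $\delta=1$ their model~1/6.

The magnetization of $\sigma$ is $m=N^{-1}\sum_ix_i\sigma_i$. We call
$\sigma$ \emph{remote} if $|m|\le1/5$. Let $Z$ be the number of remote
solutions, and $Z_0$ the number of all solutions of the uniform formula
at the same density. The \emph{backbone} is the set of $i$ such that
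$\sigma_i=x_i$ in every solution with $m>-1/2$. The restriction on $m$
discards the solutions near $-x$, which is itself a solution when $k$
is even or $\delta=1$. We write $bN$ for the expected size of the
backbone.

\medskip\noindent\textbf{Theorem 1.}
\textit{Fix $k\ge10$, $\delta\in[0,1]$ and $\alpha>0$, and use the
generator $p^\delta$.}

(\textit{i}) \textit{If $\alpha<\alpha_c$, remote solutions exist whp,
and $b\to0$.}

(\textit{ii}) \textit{If $\alpha>\alpha_c$, whp every solution differs
from $x$ or from $-x$ in at most $N/k^2$ variables, and
$\liminf b\ge0.99$. If moreover $\alpha$ is close enough to $\alpha_c$,
the best remote assignment violates $e(\alpha)N+o(N)$ clauses whp.}

(\textit{iii}) \textit{There is an absolute constant $k_0$ such that,
if $k\ge k_0$, $\delta\le1-10/k$ and $\alpha<\alpha_c$, whp all but an
exponentially small fraction of the solutions are remote.}

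\medskip
For $k$ and $\delta$ as in (\textit{iii}), the value of $|m|$ in a
typical solution therefore jumps at $\alpha_c$ from at most $1/5$ to at
least $1-2/k^2$. This is the conjectured first order transition. A
restriction on $\delta$ is also part of the original conjecture. For
the parity generator we can say much more.

\medskip\noindent\textbf{Theorem 2.}
\textit{Fix $k\ge10$ and $\delta=0$. Then}
\begin{equation}
\sup_{\alpha>0}\ \sup_{0\le q\le1}
\big|\E(1-q)^{Z}-\E(1-q)^{Z_0}\big|\longrightarrow0 .
\label{laplace}
\end{equation}
\textit{For fixed $0<\alpha<\alpha_c$, a uniformly chosen remote
solution has $m\to0$ in probability.}

\medskip
At $q=1$ (with $0^0=1$), Eq.~(\ref{laplace}) says that the probability
of having a remote solution follows the satisfiability curve of random
$k$-SAT, even inside the critical window. Yet the two ensembles are far
apart. Reading each clause as a parity equation gives a consistent
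linear system for $\delta=0$, and whp an inconsistent one for the
uniform formula once $\alpha>1$, whereas $\alpha_c>700$.

To prove these statements we study the Hamiltonian
$\mathcal H_F(\sigma)$, the number of clauses of a formula $F$ violated
by $\sigma$. For a set $A$ of assignments and an integer $h\ge1$, put
\[
f(F)=\max\Big\{0,\;h-\min_{\sigma\in A}\mathcal H_F(\sigma)\Big\},
\]
with $f=0$ if $A$ is empty. For $h=1$, this indicates that $A$ contains
a solution. Put $\eta_i=s$ if $f>0$ and all minimizers in $A$ have
$\sigma_i=s$, and put $\eta_i=0$ otherwise. As in \cite{BGT}, adding a
clause $C$ of any length raises the minimum precisely when all
minimizers violate it. Hence
\begin{equation}
f(F)-f(F\wedge C)=
\mathbf 1\{\eta_i=-s\text{ for every literal }(i,s)\text{ of }C\}.
\label{kill}
\end{equation}
Our order parameters are the frozen fraction and its alignment with $x$,
\[
w=\frac1N\sum_i|\eta_i|,\qquad d=\frac1N\sum_ix_i\eta_i,
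\]
and we abbreviate $u=(w-d)/2$, $v=(w+d)/2$.

We extend $p$ multilinearly, so that (\ref{law}) is a probability law
for every \emph{soft} hidden vector $x\in[-1,1]^N$. When (\ref{kill})
is averaged over this law, a monomial of degree $r$ in $p$ contributes
$2^{-k}(-d)^rw^{k-r}$. The average is thus a polynomial $\varphi(w,d)$.
It equals $(w/2)^k$ for the uniform formula, and for (\ref{gen}) it is
\begin{equation}
\varphi(w,d)=(1-\delta)\,\frac{w^k-d^k}{2^k}
+\delta\,\frac{w^k-u^k-v^k}{2^k-2}.
\label{phi}
\end{equation}
Likewise, a fixed assignment violates a Poisson number of clauses with
mean $\alpha N\varphi(1,m)$.

The multiplicities of the different clauses are independent Poisson
variables. The derivative of $\E f$ with respect to the rate of $C$ is
$\E[f(F\wedge C)-f(F)]$. So if $p$ or $x$ depends on a parameter
$\theta$, while $A$ and any additional clauses stay fixed,
\begin{equation}
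\partial_\theta\,\E f=-\alpha N\,\E[\partial_\theta\varphi],
\label{deriv}
\end{equation}
where $\varphi$ is differentiated at fixed $\eta$. Interpolating the
rates linearly gives the usual \emph{comparison principle}
\cite{FL,BGT}: if $\alpha\varphi$ is pointwise smaller in one ensemble
than in another, then $\E f$ is at least as large in the first. For
example, $2\alpha(w/2)^{k+1}\le\alpha(w/2)^k$ yields
$\alpha_c(k+1)\ge2\alpha_c(k)$. Writing $a=2^{-k}\alpha$ and
$a_c=2^{-k}\alpha_c$, we get from (\ref{known})
\[
a_c>0.33\quad(k\ge3),\qquad\qquad 0.688<a_c<0.7\quad(k\ge10).
\]

Let us now fix $k\ge10$ and switch on the hidden solution gradually. We
use the generator $1+t(p^\delta-1)$, $0\le t\le1$, whose polynomial is
$\varphi_t=(1-t)(w/2)^k+t\varphi$. To count solutions, we \emph{keep}
each assignment independently with probability $q$, and take for $A$
the set of kept remote assignments. Lemmas 1--3 below assume
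\begin{equation}
a\le0.7,\qquad q\le q_a:=\min\{1,e^{(a-0.685)N}\},\qquad
1\le h\le10^{-4}N .
\label{range}
\end{equation}
Their error terms are uniform in this range and in $t$.

We need two elementary estimates. The first bounds the slope of
$\varphi$. If $f>0$, then $\eta$ agrees on its support with some remote
$\sigma$, so $v=(2N)^{-1}\sum_i|\eta_i|(1+x_i\sigma_i)\le(1+m)/2$, and
similarly $u\le(1-m)/2$. Hence we always have $0\le u,v\le3/5$ and
$u+v\le1$. In this region
\begin{equation}
4\alpha|\partial_d\varphi_t|\le0.8\,|d|\quad\text{for all }\delta,
\qquad\qquad
4\alpha|\partial_d\varphi_t|\le0.8\,d^2\quad\text{for }\delta=0 .
\label{slope}
\end{equation}
Indeed, for $\delta=0$ the left side is at most
$2.8\,k(3/5)^{k-3}d^2\le0.79\,d^2$. For $\delta=1$ it is at most
$1.41\,k|v^{k-1}-u^{k-1}|$. The quotient $(v^{k-1}-u^{k-1})/(v-u)$
increases in both variables, and by convexity it increases with $|v-u|$
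on the line $u+v=1$. It is therefore at most $5(3/5)^{k-1}$, which
gives the bound $0.72\,|d|$. Other values of $\delta$ follow by
linearity.

The second estimate shows that the edge of the window $|m|\le1/5$ is
empty. By (\ref{phi}),
\begin{equation}
2^k\varphi_t(1,m)\ge g(y):=1-(1-y)^k-y^k\qquad\text{if }|m|=1-2y,
\label{g}
\end{equation}
and $g(0.4)>0.993$. For any soft $x$ and large $N$, Hoeffding's
inequality leaves at most $e^{0.6732N}$ assignments with
$|m|\ge1/5-1/N$. A Poisson variable of mean $\mu$ is below $h$ with
probability at most $1000^he^{-0.999\mu}$. So the expected number of
kept assignments with $\big||m|-1/5\big|\le1/N$ and $\mathcal H<h$ is
at most
\begin{equation}
q\,1000^h\,e^{(0.6732-0.992a)N}\le e^{-N/200}.
\label{edge}
\end{equation}
Additional clauses can only lower this number. At $t=0$ the bound
covers all $|m|\ge1/5$, so there the restriction to remote assignments
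can be dropped.

We can now vary a single hidden value $x_j$, although $A$ depends on
it. Replace $A$ by the set defined with $x_j=0$. By (\ref{edge}), this
changes $f$ or $\eta$ with probability at most $e^{-N/200}$. Apply
(\ref{deriv}) and restore $A$. For any fixed additional clauses and any
values of the other $x_i$, we find, with some $c>0$,
\begin{equation}
\E f\big|_{x_j=\theta_2}-\E f\big|_{x_j=\theta_1}
=-\alpha\int_{\theta_1}^{\theta_2}
\E[\eta_j\,\partial_d\varphi_t]\big|_{x_j=\theta}\,\mathrm{d}\theta
+O(e^{-cN}).
\label{site}
\end{equation}

The alignment will be measured with small random structures, which we
call \emph{probes}. A probe consists of some sites with their hidden
values, some 2-clauses on these sites, a sign $z$, an \emph{output}
site $i$ and a \emph{live} site $j$. The value $x_j$ is a fair sign,
independent of the rest of the probe. The \emph{reading} of the probe is
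\[
Y=z\,x_j\,\eta_i .
\]
A probe of level 0 is a single site $i=j$, with $z=1$ and no clauses. A
probe of level $l+1$ is obtained by \emph{merging} two independent
probes $(z,i,j)$ and $(z',i',j')$ of level $l$, on disjoint sites. We
draw fair signs $s,s'$, add the clause $(i,s)\vee(i',s')$, and redraw
$x_j$ uniformly from the interval $[-1,1]$. The new probe has sign
$zz'ss'$, output site $j$ and live site $j'$.

A list $n=(n_1,n_2,\dots)$ defines an ensemble $\E_n$ as follows. Place
$n_l$ independent probes of each level $l\ge1$ on disjoint sets of
sites, and regard each remaining site as an independent probe of level
0. This determines a soft $x$. Draw the formula from $x$, and add the
2-clauses of all probes. Probes of equal level are exchangeable,
jointly with $w$ and $d$. The empty list gives the original ensemble.

\medskip\noindent\textbf{Lemma 1.}
\textit{Let $Y,Y'$ be the readings of two distinct probes of level $l$.
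Let $n'$ be the list obtained from $n$ by merging them, and $Y''$ the
reading of the merged probe. Then, uniformly in $n$,}
\begin{equation}
\E_n[YY']=4\alpha\,\E_{n'}[Y''\,\partial_d\varphi_t]+O(e^{-cN}).
\label{merge}
\end{equation}

\noindent\textit{Proof.} Apply (\ref{kill}) to the four clauses
$D=(i,s)\vee(i',s')$, multiply by $ss'$ and sum. This gives
\[
\eta_i\eta_{i'}=-\sum_{s,s'}ss'\,f(F\wedge D).
\]
Taking $s,s'$ to be fair signs, we obtain
$\E_n[YY']=-4\,\E[zz'ss'\,x_{j'}\,x_j\,f(F\wedge D)]$. Condition on
$s,s'$ and on all data of the probes except $x_j$, which is still a
fair sign. The conditional mean of $x_jf(F\wedge D)$ is half the left
side of (\ref{site}) with $\theta_1=-1$ and $\theta_2=1$. Up to
$O(e^{-cN})$, it thus equals $-\alpha\,\E[\eta_j\partial_d\varphi_t]$,
computed with $D$ present and $x_j$ uniform on $[-1,1]$. This is the
ensemble $n'$, and $zz'ss'x_{j'}\eta_j=Y''$. \hfill$\square$

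\medskip\noindent\textbf{Lemma 2.}
\textit{For every $\delta\in[0,1]$, the values of $\E f$ at $t=0$ and
$t=1$ differ by $o(N)$.}

\medskip\noindent\textit{Proof.} Fix integers $L,R\ge2$, and write
$Q_l(n)=|\E_n[YY']|\le1$ for two probes of level $l$. By
exchangeability, $Y''$ in (\ref{merge}) may be replaced by the average
reading $\overline Y$ of all probes of level $l+1$. If there are at
least $R$ of them, and the list does not depend on $N$, then
\[
\E_{n'}\overline Y^{\,2}\le Q_{l+1}(n')+1/R,\qquad
\E_{n'}d^2\le Q_0(n')+o(1).
\]
The first bound in (\ref{slope}) and the Cauchy--Schwarz inequality give
\begin{equation}
Q_l(n)\le0.8\,\max\{Q_{l+1}(n'),Q_0(n')\}+0.8/R+o(1).
\label{contract}
\end{equation}
Start from the list $n$ with $R+2L$ probes at each of the levels
$1,\dots,L$, and iterate (\ref{contract}) $L$ times, beginning with
$l=0$. Each step raises the level by at most one and uses up two
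probes, so the levels $1,\dots,L$ always retain at least $R$ probes. It
follows that
\[
\E_nd^2\le0.8^L+4/R+o(1).
\]
Since $\varphi(w,0)=(w/2)^k$, integrating (\ref{slope}) in $d$ gives
$\alpha|\partial_t\varphi_t|\le d^2/10$. By (\ref{deriv}), $\E_nf$
changes by at most $N(0.8^L+4/R+o(1))$ between $t=0$ and $t=1$.
Removing the probes of positive level changes $\E_nf$ by $O(1)$, by
(\ref{kill}) for their clauses and (\ref{site}) for their hidden
values. Let $N\to\infty$, and then $L,R\to\infty$. \hfill$\square$

\medskip
We first apply this to the ferromagnetic phase.

\medskip\noindent\textit{Proof of Theorem 1(ii).} Adding clauses
removes solutions and enlarges the backbone, so we may assume
$a_c<a\le0.7$. Take $q=1$ and
$h=\lfloor\min\{\epsilon,10^{-4}\}N\rfloor$, with $\epsilon$ from
\cite{Pa}. Then $\E f=o(N)$ at $t=0$, and by Lemma~2 also at $t=1$. A
remote solution makes $f=h$, so whp there is none.

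For the energy statement, note that $e$ is 1-Lipschitz and vanishes
below $\alpha_c$. Hence $e(\alpha)<10^{-4}$ near $\alpha_c$. Take
$h=\lfloor10^{-4}N\rfloor$. By Lemma~2, $\E f=h-e(\alpha)N+o(N)$ at
$t=1$. The law of $\min_A\mathcal H$ does not depend on $x$, and adding
a clause changes this minimum by at most one. Its variance is thus at
most $\alpha N$, by the Poincar\'e inequality for Poisson variables,
and the statement follows.

Next we exclude solutions at distance $yN$ from $x$ or $-x$, for
$k^{-2}\le y\le0.4$. Let $S(y)=-y\ln y-(1-y)\ln(1-y)$. By (\ref{g}) and
the first moment, it suffices to check
\begin{equation}
S(y)<0.688\,g(y)\qquad(k^{-2}\le y\le0.4).
\label{gap}
\end{equation}
For $y\le0.1$, use $S(y)\le y\ln(e/y)$ and $g(y)\ge0.99\,ky/(1+ky)$.
The function $(y+1/k)\ln(e/y)$ is convex in $\ln y$ on $[k^{-2},0.1]$,
and is below $0.67<0.688\cdot0.99$ at both ends. For $y\ge0.1$, both
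sides of (\ref{gap}) increase with $y$, and $g$ increases with $k$. At
$k=10$ and $y=0.1,\,0.16,\,0.25,\,0.35$, the right side exceeds
$0.448,\,0.567,\,0.649,\,0.678$. These numbers exceed $S$ at
$0.16,\,0.25,\,0.35,\,0.4$ respectively, which proves (\ref{gap}).

It remains to bound the backbone, by a counting argument of the kind
used for frozen variables in \cite{ART}. Call a clause \emph{critical}
for $i$ if exactly one of its $k$ positions is true under $x$, and this
position carries the variable $i$. The number of such clauses is
Poisson with mean $ka\gamma$, where $\gamma\ge2-\delta$ is the value of
$p^\delta$ on these sign patterns. Put $\lambda=(k-1)a\gamma$.

Suppose that a solution differs from $x$ at variable 1, and at no more
than $N/k^2$ variables in total. Each clause critical for a flipped
variable $i$ has a flipped variable $j$ in another position. Choose one
such $j$ per clause, and draw an arc $i\to j$. Let $V$ be the set of
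variables reachable from 1, and $r=|V|$. Then $V$ is spanned by a tree
directed away from 1, whose arcs come from distinct clauses. Moreover,
no clause critical for a member of $V$ has all its other variables
outside $V$.

For given $V$, these two events involve disjoint families of clauses.
The second has probability
$\exp[-ka\gamma r(1-r/N)^{k-1}]\le e^{-\lambda r}$. The expected number
of clauses that can supply a given arc is at most $k\lambda/N$. There
are $\binom{N-1}{r-1}r^{r-2}\le(eN)^{r-1}$ choices of $V$ and the tree.
The probability of such a solution is therefore at most
\[
e^{-\lambda}\sum_{r\ge1}\big(ek\lambda e^{-\lambda}\big)^{r-1}<0.004,
\]
because $\lambda\ge0.688(k-1)$ gives $e^{-\lambda}<0.0021$ and
$ek\lambda e^{-\lambda}<0.35$. Whp all solutions with $m>-1/2$ lie
within $N/k^2$ of $x$, so $\liminf b\ge0.99$. \hfill$\square$

\medskip
Below $\alpha_c$ we need exact solutions, and an error $o(N)$ is too
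large. Here the parity generator is special: its slope in (\ref{slope})
is quadratic in $d$, so probes of level 1 suffice and no averaging of
their readings is required.

\medskip\noindent\textbf{Lemma 3.}
\textit{Let $\delta=0$, $h=1$ and $\omega=(\alpha N)^{-1/(2k)}$. Then
$\E w=O(\omega)$ and $\E d^2=O(\omega/N)$ for all $t\in[0,1]$.
Moreover, $\E f$ varies by $O(N^{-1/(2k)})$ as $t$ runs over $[0,1]$.}

\medskip\noindent\textit{Proof.} Let $\E_r$ be the ensemble with
$r\le N/4$ probes of level 1 and none of higher level. Let $d_0$ be the
contribution of the other $N-2r$ sites to $d$. Then $|d-d_0|\le2r/N$,
so $d^2\le\frac98d_0^2+36r^2/N^2$. The diagonal terms of $d_0^2$ sum to
at most $w/N$. The off-diagonal terms are bounded by Lemma~1 with $l=0$
and the second inequality in (\ref{slope}). We obtain
\begin{equation}
\E_rd^2\le0.9\,\E_{r+1}d^2+\frac{9\,\E_rw}{8N}
+\frac{36r^2}{N^2}+O(e^{-cN}).
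\label{sharp}
\end{equation}
Iterating up to $r=\lfloor N/4\rfloor$, with $w,|d|\le1$, gives
$\E_rd^2=O(1/N)$ for all $r\le\sqrt N$.

By (\ref{kill}), $\E_r\varphi_t$ is the decrease of $\E_rf$ caused by
one more random clause. We have $0\le f\le1$, and adding one to a
Poisson variable of mean $\alpha N$ changes its law by at most
$(\alpha N)^{-1/2}$ in total variation. Therefore
\[
\E_rw^k\le2^k\,\E_r\varphi_t+\E_rd^2=O\big((\alpha N)^{-1/2}\big),
\]
and $\E_rw=O(\omega)$ for $r\le\sqrt N$. A second iteration of
(\ref{sharp}), from $0$ to $\lfloor\sqrt N\rfloor$, now yields
$\E_0d^2=O(\omega/N)$. Finally, (\ref{deriv}) gives
$|\partial_t\E f|\le aN\,\E|d|^k=O(a\omega)=O(N^{-1/(2k)})$.
\hfill$\square$

\medskip\noindent\textit{Proof of Theorem 2.} We prove (\ref{laplace})
for $\delta=0$ and every $t\in[0,1]$. For $h=1$ we have
$\E f=1-\E(1-q)^Z$, and at $t=0$ we may replace $Z$ by $Z_0$. So
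Lemma~3 settles the range (\ref{range}). At $a=0.7$ it shows that $Z$,
like $Z_0$, vanishes whp, which covers all larger $a$.

There remains the case $a<0.685$, $q>q_a$. Add clauses to the uniform
formula until its density is $0.688\cdot2^k$. Each solution survives
with probability $e^{-(0.688-a)N}$, and whp some solution does survive.
Hence $Z_0\ge e^{(0.687-a)N}$ whp, uniformly in $a$. Both expectations
in (\ref{laplace}) are thus $o(1)$ at $q=q_a$, and they decrease in $q$.

For the last statement, let $\langle\cdot\rangle$ be the average over
remote solutions, taken to be zero if $Z=0$. With probability
$Zq(1-q)^{Z-1}$, exactly one remote solution is kept. It is then
uniformly distributed, it equals $\eta$, and $d=m$. By Lemma~3,
\[
\E\big[\langle m^2\rangle\,Z(1-q)^{Z-1}\big]
=O\big(\omega/(Nq)\big)\qquad(0<q\le q_a).
\]
Integrate over $4^{-N}\le q\le q_a$. The right side gives $O(\omega)$.
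The left side gives $\E\langle m^2\rangle-o(1)$, since $Z\le2^N$ and
$\E(1-q_a)^Z\to0$ for $\alpha<\alpha_c$. \hfill$\square$

\medskip
Once $\delta>0$, remote solutions can only become more likely. Indeed,
$u^k+v^k\ge2(w/2)^k$ turns (\ref{phi}) into
\begin{equation}
\varphi(w,d)\le2^{-k}\big[w^k-(1-\delta)d^k\big],
\label{dom}
\end{equation}
and the right side is the polynomial of the parity interpolation at
$t=1-\delta$. The comparison principle and the preceding proof give,
for every $\delta$ and uniformly in $q$,
\begin{equation}
\E(1-q)^Z\le\E(1-q)^{Z_0}+o(1).
\label{lower}
\end{equation}

\medskip\noindent\textit{Proof of Theorem 1(i).} By monotonicity we may
assume $0.685\le a<a_c$, and take $q=h=1$. The parity interpolation at
$t=1-\delta$ has remote solutions whp, and $\E|\eta_1|=\E w\to0$ by
Lemma~3. So whp it has a remote solution with $\sigma_1=-x_1$. Apply
the comparison principle to (\ref{dom}), with $A$ the set of remote
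assignments having $\sigma_1=-x_1$. The formula generated by $p^\delta$
then also has such a solution whp, which proves both claims.
\hfill$\square$

\medskip\noindent\textit{Proof of Theorem 1(iii).} By (\ref{known}), we
can choose $k_0\ge10$ so that $\alpha_c>2^k\ln2-0.9$ for $k\ge k_0$.
Fix $a_1$ with $\max\{a,\ln2-0.9\cdot2^{-k}\}<a_1<a_c$.

We first bound the entropy of the uniform formula at density $2^ka_1$.
Let $\nu(\sigma)$ be the number of single flips that take a solution
$\sigma$ to another solution. The flip of $i$ is blocked by the clauses
whose true literals lie on $i$ alone. These families are disjoint from
each other and from the violated clauses. Each is absent with
probability at least $e^{-ka_1}\ge2^{-k}$. Hence
\[
\E\sum_{\sigma\ \mathrm{solution}}e^{-3\nu(\sigma)}
\le\exp\big\{N[\ln2-a_1-2^{-k}(1-e^{-3})]\big\}
\le\exp\{-0.05\cdot2^{-k}N\}.
\]
So whp every solution has $\nu\ge0.01\cdot2^{-k}N$. A nonempty subset
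of the hypercube in which every point has at least $r$ neighbors has at
least $2^r$ points: split it along a nonconstant coordinate and use
induction. Thus whp there are at least $\exp\{0.0069\cdot2^{-k}N\}$
solutions.

A solution at density $\alpha$ survives up to density $2^ka_1$ with
probability $e^{-(a_1-a)N}$. By Markov's inequality, at density
$\alpha$ we must have $N^{-1}\ln Z_0\ge a_1-a+0.006\cdot2^{-k}$ whp.
Using (\ref{lower}) with $-N^{-1}\ln q=a_1-a+0.0055\cdot2^{-k}$, we
conclude that whp
\begin{equation}
N^{-1}\ln Z\ge a_1-a+0.005\cdot2^{-k}.
\label{many}
\end{equation}

Now consider the solutions at distance $yN$ from $x$ or $-x$, with
$y\le0.4$. Put $G(y)=2^k\varphi(1,1-2y)\le1$. Since
$\varphi(1,-m)\ge\varphi(1,m)$ for $m\ge0$, the exponential rate of
their expected number is at most
\[
S(y)-aG(y)\le a_1-a+[S(y)-a_1G(y)].
\]
For $y\ge k^{-2}$ the bracket is negative, by (\ref{gap}). For
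$y\le k^{-2}$, the critical clauses alone give
$G(y)\ge k\gamma y(1-y)^{k-1}\ge(k+8)y$, because $\gamma\ge1+10/k$. The
bracket is then at most
\[
y\ln(e/y)-(k+8)a_1y\le e^{-(k+8)a_1}<0.004\cdot2^{-k}.
\]
By Markov's inequality and (\ref{many}), these solutions form an
exponentially small fraction whp. \hfill$\square$

\medskip
For $3\le k\le9$ our estimates do not apply as they stand, and we do
not prove that the distant solutions vanish at $\alpha_c$. The other
direction holds for all $k$, including the original generators with any
$0\le p_0\le1/4$. It follows quickly from Vorobyev's recoloring
argument \cite{Vo}.

\medskip\noindent\textbf{Proposition 3.}
\textit{Fix $k\ge3$, a zero-field generator and $0<\alpha<\alpha_c$.
Then whp there is a solution with $|m|<1/2$, and $b\to0$.}

\medskip\noindent\textit{Proof.} We may assume $0.33\le a<a_c$. If $r$
is the number of literals of a random clause that are true under $x$,
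then $\varphi=\E[u^rv^{k-r}]\le(u^k+v^k)/2$, by the
arithmetic-geometric mean inequality and $\E r=k/2$. The right side is
the polynomial of the \emph{monotone} formula, in which the literals of
a clause are all true or all false under $x$, with equal probability.
By the comparison principle, it suffices to show that whp this formula
has a solution with $|m|<1/2$ and $\sigma_1=-x_1$.

We recall the argument of \cite{Vo}, which also works with repeated
indices. Color each literal by its value under $x$, so that exactly the
monochromatic clauses occur, all at the same rate. Given the clauses
avoiding variable $i$, its two values fail independently, with
probabilities $\pi_+$ or $\pi_-$ according to the color of the literal
made false. Giving both literals of $i$ one common random color raises
the failure probability from $\pi_+\pi_-$ to $(\pi_+^2+\pi_-^2)/2$.
Doing this for every $i$ in turn leaves two disjoint uniform formulae
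of density $\alpha+o(1)$. So the monotone formula is satisfiable whp.

For this formula $2^k\varphi(1,m)\ge1+3m^2$. As
$S(1/4)<0.33\cdot7/4$, whp all its solutions have $|m|<1/2$. Finally,
take $A=\{\pm1\}^N$ and $h=1$. As in Lemma~3,
$\E(w/2)^k\le\E\varphi\le(\alpha N)^{-1/2}$, so whp variable 1 takes
both values among the solutions. \hfill$\square$

\medskip
The table collects what has been proved for the different generators.

\begin{center}
\begin{tabular}{||l|c|l||}\hline\hline
Generator & Backbone appears & Further result\\ \hline\hline
$k\ge3$, zero field & not below $\alpha_c$ &
solutions with $|m|<1/2$ below $\alpha_c$\\ \hline
$k\ge10$, $0\le\delta\le1$ & at $\alpha_c$ &
remote energy $e(\alpha)$ just above $\alpha_c$\\ \hline
$k\ge k_0$, $\delta\le1-10/k$ & at $\alpha_c$ &
typical $|m|$ jumps at $\alpha_c$\\ \hline
$k\ge10$, $\delta=0$ & at $\alpha_c$ &
$Z$ matches $Z_0$ in the sense of (\ref{laplace})\\ \hline\hline
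\end{tabular}
\end{center}

In summary, for the generators (\ref{gen}) with $k\ge10$, the threshold
of uniform random $k$-SAT is exactly the density beyond which every
solution reveals the hidden assignment, up to a global flip and $N/k^2$
errors. This concerns the landscape only, and gives no lower bound on
running times. Lemma~2 uses the generator only through the first slope
bound in (\ref{slope}) and the empty edge (\ref{edge}), so it applies
to any other sign distribution with these two properties. To complete
the case $k=3$ along these lines, one would need a sharper contraction
and a substitute for the first moment at the edge of the window.

\end{document}
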